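# Sharp Sobolev Thresholds for Diffeomorphic Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffeomorphic Lyapunov candidate is a fixed base function composed with a learned diffeomorphism of $\mathbb R^n$. Common integral losses cannot distinguish such a class from its closure in a Sobolev space $W^{1,p}$, so we ask how much topology survives in that closure. For the quadratic base function, all $n\ge2$ and all $1\le p<\infty$, we characterize the proper Morse functions in the local closure that have minimum zero and finitely many critical points. The criterion involves only Morse indices. The candidates are dense among all nonnegative functions if and only if $n\ge4$ and $p\le\lfloor n/2\rfloor$. The same threshold holds for every smooth, proper, nonnegative base function that rises regularly from zero to infinity along some curve. For $1\le p<\lfloor n/2\rfloor$, we also determine the closure of the orientation-preserving diffeomorphisms themselves on a bounded Lipschitz domain. It consists of the maps that have nonnegative Jacobian and are almost everywhere injective where the Jacobian is positive.

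## 1 INTRODUCTION

One way to give a learned Lyapunov function the right shape is to build that shape into the model. Tesfazgi et al. (2025) fix a base function $V_b$ that reflects the expected attractors, learn a diffeomorphism $\phi$, and use $V_b\circ\phi$ as the candidate. Zhong et al. (2026) and Jongeneel (2026) study related models. Every candidate has the same sublevel sets as $V_b$, up to diffeomorphism.

Training, however, sees a candidate through an averaged residual. For dynamics $\dot x=f(x)$ and a margin $m$, a typical choice is the Lyapunov risk (cf. Chang et al., 2019)
$$R(V)=\int_\Omega\big(\nabla V^\top f+m\big)_+^p\,dx .\tag{1}$$
For bounded $\Omega$, $f$ and $m$, this is continuous in $W^{1,p}$. The optimal risk therefore depends only on the Sobolev closure of the hypothesis space.

Exact representation by a change of coordinates is well studied (Grüne et al., 1999; Kvalheim and Sontag, 2025; Boumal et al., 2026). Diffeomorphisms are dense in $L^p$ (Brenier and Gangbo, 2003), while uniform approximation by invertible models meets topological obstructions (Zhang et al., 2020). As Jongeneel (2026) points out, neither norm controls a Lyapunov inequality.

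In Sobolev norms, limits of homeomorphisms have been described in the plane (Iwaniec and Onninen, 2017; De Philippis and Pratelli, 2020). In higher dimensions, linking numbers fix the sign of the Jacobian when $p>\lfloor n/2\rfloor$ (Hencl and Malý, 2010; Hencl and Onninen, 2018). For $p<\lfloor n/2\rfloor$, there are homeomorphisms whose Jacobian changes sign, and these are not limits of diffeomorphisms (Hencl and Vejnar, 2016; Campbell et al., 2018). These are the closest earlier results known to us. They give obstructions and examples, but do not describe either of the closures studied here.

**Contribution.** We prove three results.

1. For $V_b=\|x\|^2$, Theorem 3.1 decides which proper Morse functions with minimum zero and finitely many critical points are limits of candidates. It covers every $n\ge2$ and $1\le p<\infty$.
2. For this base function and a broad class of others, the closure contains every nonnegative function exactly when $n\ge4$ and $p\le\lfloor n/2\rfloor$ (Theorem 3.5). For $p=1$ and $p=2$, these priors therefore leave the optimal risk unchanged from dimension four on.
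3. For $1\le p<\lfloor n/2\rfloor$ and bounded Lipschitz domains, Theorem 4.1 identifies the strong closure of the diffeomorphisms. In this range, the sign of the Jacobian is the only obstruction to approximating a Sobolev homeomorphism in $W^{1,p}$, provided boundary values are not prescribed.

## 2 PRELIMINARIES

**Hypothesis spaces.** Throughout, $n\ge2$, $1\le p<\infty$, and smooth means $C^\infty$. Let $\mathcal D$ be the group of orientation-preserving diffeomorphisms of $\mathbb R^n$. For smooth $V_b$, set
$$\mathcal H_p(V_b)=\text{closure of }\{V_b\circ\phi:\phi\in\mathcal D\}\text{ in }W^{1,p}_{\rm loc}(\mathbb R^n),\qquad \mathcal H_p=\mathcal H_p(\|x\|^2).$$
Precomposition with a fixed diffeomorphism is continuous. Hence, for smooth $U$,
$$U\in\mathcal H_p(V_b)\ \Longrightarrow\ \mathcal H_p(U)\subset\mathcal H_p(V_b).\tag{2}$$

A *landscape* is a smooth proper function $V\ge0$ with minimum zero and finitely many critical points, all nondegenerate. We write $c_i$ for the number of critical points of index $i$. Reduced real Betti numbers are denoted by $\tilde\beta_k$.

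**Thin sets.** Define
$$\ell=\min\{n,\max\{2,\lceil p\rceil\}\},\qquad d=n-\ell .$$
Then $\ell\le d$ holds exactly when $n\ge4$ and $p\le\lfloor n/2\rfloor$. We use two standard facts.

* **(S1)** On a simplex of dimension at most $\ell-1$, the $W^{1,p}$ norm controls the uniform norm.
* **(S2)** Let $d\ge1$, $k\ge\ell$ and $\varepsilon>0$. There is a smooth nonincreasing $\zeta:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,\varepsilon)$, such that $y\mapsto\zeta(\|y\|)$ has $W^{1,p}(\mathbb R^k)$ norm below $\varepsilon$.

The first is the Sobolev embedding. The second follows from a logarithmic cutoff.

**Differential topology.** A *ball* is a manifold diffeomorphic to the closed unit ball. Besides elementary Morse theory, we use the following results.

* **(T1)** An orientation-preserving embedding into $\mathbb R^n$ of finitely many disjoint $n$-balls in $\mathbb R^n$ extends to a compactly supported diffeomorphism (the disc theorem; Palais, 1960).
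* **(T2)** A compact contractible manifold of dimension at least six with simply connected boundary is a ball. A smoothly embedded standard $S^4\subset\mathbb R^5$ bounds a ball (Smale; see Milnor, 1965, §9).
* **(T3)** Let an $h$-cobordism have dimension at least six and fundamental group $\mathbb Z$. Any product structure on its side boundary extends over it (the $s$-cobordism theorem; see Milnor, 1966).
* **(T4)** Let $W$ be a compact connected $n$-dimensional cobordism with $(W,\partial_-W)$ $r$-connected and $r\le n-4$. Then $W$ can be built on $\partial_-W$ without handles of index at most $r$ (Wall, 1971).

## 3 LIMITS OF DIFFEOMORPHIC LYAPUNOV FUNCTIONS

**Theorem 3.1.** *If $\ell\le d$, then $\mathcal H_p$ consists of all nonnegative functions in $W^{1,p}_{\rm loc}(\mathbb R^n)$. If $\ell>d$, the following are equivalent for a landscape $V$:*

* *(a) $V\in\mathcal H_p$.*
* *(b) $\tilde\beta_k(\{V\le t\})=0$ for all regular values $t>0$ and all $d\le k\le\ell-1$.*
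* *(c) $c_i=0$ for $d<i<\ell$, and $\sum_{i\le d}(-1)^ic_i=1$.*

The second condition in (c) follows from the first unless $n=2d+1$. Table 1 lists the first cases.

*Table 1: Condition for a landscape to lie in $\mathcal H_p$.*

| | $1\le p\le2$ | $2<p\le3$ | $3<p\le4$ |
|---|---|---|---|
| $n=2$ | one critical point | one critical point | one critical point |
| $n=3$ | $c_0-c_1=1$ | one critical point | one critical point |
| $n=4$ | no condition | $c_2=0$ | one critical point |
| $n=5$ | no condition | $c_0-c_1+c_2=1$ | $c_2=c_3=0$ |
| $n=6$ | no condition | no condition | $c_3=0$ |

### 3.1 Topology That Survives

The obstruction adapts the linking argument of Hencl and Malý (2010) to sublevel sets.

**Lemma 3.2.** *Let $V\ge0$ be smooth and proper with regular value $t$, and let smooth functions $V_\nu$ converge to $V$ in $W^{1,p}_{\rm loc}$. If $d\le k\le\ell-1$, then for all large $\nu$,*
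$$\tilde\beta_k(\{V\le t\})\le\tilde\beta_k(\{V_\nu\le t\}).$$

*Proof.* Let $N$ be the left side. Alexander duality gives reduced polyhedral cycles $z_1,\dots,z_N$ of dimension $k$ in $\{V<t\}$, and $z'_1,\dots,z'_N$ of dimension $n-1-k$ in $\{V>t\}$, whose linking matrix is the identity. Both dimensions are at most $\ell-1$.

Choose $\delta>0$ such that translation by any $\|v\|\le\delta$ keeps the cycles in these open sets. By Fubini's theorem, each of their simplices $\sigma$ satisfies
$$\int_{\|v\|\le\delta}\|V_\nu-V\|^p_{W^{1,p}(\sigma+v)}\,dv\longrightarrow0 .$$
By (S1), for large $\nu$ there is a single $v$ such that $V_\nu<t$ on every $z_i+v$ and $V_\nu>t$ on every $z_i'+v$.

A combination of the $z_i+v$ that bounds in $\{V_\nu\le t\}$ has zero linking number with each $z_i'+v$. All its coefficients therefore vanish. ∎

### 3.2 Moving Critical Values at Small Cost

In this subsection, $g$ is smooth, proper and bounded below, and $a<b$ are regular values. Write
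$$[g]_a^b=\min\{b,\max\{a,g\}\}-a .$$
This truncation is continuous in $W^{1,p}_{\rm loc}$. If $g$ has no critical value in $[a,b]$, we call $[g]_a^b$ a *ramp* with *floor* $F=\{g\le a\}$. The gradient flow then identifies $g^{-1}[a,b]$ with $\partial F\times[a,b]$.

**Lemma 3.3.** *A ramp belongs to $\mathcal H_p$ if its floor is a ball. The same holds if $n\ge5$ and the floor is contractible with simply connected boundary.*

*Proof.* Let $F$ be a ball. By (T1) and uniqueness of collars, some $\phi\in\mathcal D$ maps $F$ onto the unit ball and satisfies $\|\phi\|^2=1+g-a$ on $g^{-1}[a,b]$. The ramp is then $\vartheta(\|\phi\|^2)$, where $\vartheta(s)=\min\{b-a,(s-1)_+\}$.

Approximate $\vartheta$ by diffeomorphisms $\vartheta_\nu$ of $[0,\infty)$, with derivatives converging boundedly almost everywhere. Each $\vartheta_\nu(\|y\|^2)$ is the squared norm of a radial diffeomorphism. This proves the first assertion, and (T2) gives the second for $n\ge6$.

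Now let $n=5$ and $\Sigma=\partial F$. Since $\Sigma$ is not known to be a standard sphere, we first change the level sets.

Removing an open ball from $F$ leaves an $h$-cobordism between $S^4$ and $\Sigma$. Remove a tube joining its ends, multiply by $S^1$, apply (T3), and restore the tube. This gives a diffeomorphism $\Sigma\times S^1\to S^4\times S^1$ that preserves the circle coordinate over a disc $\Delta\subset\Sigma$. Its circle component lifts to a function
$$(z,t)\mapsto t+q(z,t)\quad\text{on }\Sigma\times\mathbb R,$$
where $q$ is periodic in $t$ and vanishes for $z\in\Delta$. This function has no critical points, and its level sets are standard four-spheres.

Choose a diffeomorphism $\kappa$ of $\Sigma$ for which $\kappa^{-1}(\Delta)$ has almost full volume. In product coordinates with $g=t$ near $g^{-1}[a,b]$, replace $g$ by
$$t+\varepsilon\,q(\kappa(z),t/\varepsilon),$$
cutting off the perturbation outside a slightly larger interval.

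The $t$-derivative of the perturbation is bounded independently of $\kappa$ and $\varepsilon$, and it is supported in a set of small volume. Once $\kappa$ is fixed, the perturbation and its $z$-derivatives are $O(\varepsilon)$. So the new ramp is arbitrarily close to the old one. Its floor is a ball by (T2). ∎

The next lemma is the classical rearrangement of critical values, carried out with a small Sobolev norm.

**Lemma 3.4.** *Let $d\ge1$, and let the critical points in $g^{-1}[a,b]$ be nondegenerate. Suppose they are divided into low points, of index at most $d$, and high points, of index at least $\ell$, with every low index smaller than every high index.*

*Then there is a compactly supported perturbation $g'$ of $g$, arbitrarily small in $W^{1,p}$, with no critical value in $[a,b]$. Up to isotopy:*

* *$\{g'\le a\}$ is $\{g\le a\}$ with one handle attached for each low point;*
* *$\{g\le b\}$ is $\{g'\le b\}$ with one handle attached for each high point.*

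*Each handle has the index of its critical point.*

*Proof.* Let $z$ be a low point of least index $i$. Choose $\delta>0$ so that $W=g^{-1}[a-\delta,b+\delta]$ contains no further critical points.

Take a gradient-like field $X$ on $W$. Thus $Xg>0$ away from the critical points, and $X=(-x,y)$ in Morse coordinates $(x,y)\in\mathbb R^i\times\mathbb R^{n-i}$ at $z$. For generic $X$, no orbit runs from another critical point to $z$ (Milnor, 1965, §4). The points flowing to $z$ then form a compact disc $S$ with boundary in $\{g=a-\delta\}$.

Flow a neighborhood of $S$ into the Morse chart for a fixed long time, and then apply the inverse linear flow. This gives coordinates near $S$ in which $X=(-x,y)$ and $S=\{y=0\}$.

Let $0\le\chi\le1$ be smooth, vanish near $(-\infty,a-\delta]$, and equal $1$ near $[a,\infty)$. Since $n-i\ge\ell$, we can take $\zeta$ from (S2) and set
$$g_s=g-s\,\chi(g)\,\zeta(\|y\|),\qquad0\le s\le b-a .$$
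The perturbation is arbitrarily small in $W^{1,p}$. Its support lies in $\{g<b\}$ and avoids the other critical points. In particular, $g_s^{-1}[a,b]\subset g^{-1}[a,b]$.

On $g^{-1}[a,b]$ we have $Xg_s\ge Xg$, because $\|y\|$ increases along $X$. No new critical point appears there. Near $z$ we have $g_s=g-s$.

Consequently, $\{g_s\le b\}$ is fixed, while $\{g_s\le a\}$ moves by isotopy except when the value at $z$ passes through $a$. At that moment it gains an $i$-handle. At $s=b-a$, the value at $z$ lies below $a$.

Repeat this for the remaining low points. Then treat the high points by applying the same construction to $-g$. ∎

### 3.3 Proof of Theorem 3.1

**Density when $\ell\le d$.** On any bounded set, a nonnegative Sobolev function can be approximated by positive Morse functions $V$ that equal $\|x\|^2$ far away. It suffices to show that $[V]_0^b\in\mathcal H_p$ for such $V$ and large $b$, where $\{V\le b\}$ is a round ball.

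Apply Lemma 3.4, declaring the indices at most $d$ to be low and all others high. We obtain a nearby ramp $[g]_0^b$ with floor $F$. Attaching handles of index at least $d+1$ turns $F$ into a ball. Hence $F$ is $(d-1)$-connected, and so $(\ell-1)$-connected.

We claim that $F$ can be built from one $0$-handle and handles of index at least $\ell$. If $n\ge5$, then $\ell-1\le n-4$, and (T4) applies to $F$ minus an open ball.

If $n=4$, then $\ell=d=2$. The closure of $S^4\setminus F$ consists of $0$-handles and $1$-handles. Connect its components by further $1$-handles, and view the result as one ball with $1$-handles. Arcs are unknotted and unlinked in dimension four, so these handles can be cancelled by embedded $2$-handles. The result is a ball, and its complement is also a ball. Read backwards, this builds $F$ from a ball by $2$-handles and $3$-handles, proving the claim.

Redefine $g$ inside $F$ as a Morse function that realizes this decomposition and agrees with $g$ near $\partial F$. The ramp does not change. Choose $a'<0$ just above the minimum, and apply Lemma 3.4 on $[a',b]$ with all points high.

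The resulting $g'$ has no critical values in $[a',b]$, and $\{g'\le a'\}$ is a ball. Thus $[g']_0^b$ is a nearby ramp whose floor is a ball. Lemma 3.3 completes this case.

From now on, let $\ell>d$.

**(a) implies (b).** The sublevel sets of $\|\phi\|^2$ at positive levels are balls, so Lemma 3.2 applies.

**(b) implies (c).** Write $M_t=\{V\le t\}$, and let regular values $s<t$ enclose a single critical level. The number of index-$i$ points at that level is $\dim H_i(M_t,M_s)$. For $d<i<\ell$ and a positive level, this vanishes by (b) and the exact sequence of the pair. At level zero there are only minima.

If $\ell\ge d+2$, it follows that $c_{d+1}=0$. The part of the Morse complex in degrees at most $d$ is then a direct summand with the homology of a point. This gives the alternating sum.

If $\ell=d+1$, then $d\ge1$ and $H_d(M_t)=0$. Put $e(t)=\sum_{k<d}(-1)^k\dim H_k(M_t)$. The exact sequence, started at this zero group, gives
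$$e(t)-e(s)=\sum_{i\le d}(-1)^i\dim H_i(M_t,M_s).$$
Sum over all critical levels, using $e=0$ at negative levels and $e=1$ at large levels.

**(c) implies (a).** Take $a>0$ below all positive critical values and $b$ above all critical values. Since $[V]_a^b\to V$ as $a\to0$ and $b\to\infty$, it suffices to treat $[V]_a^b$.

If $d=0$, then $c_0=1$ and $c_1=\dots=c_{n-1}=0$. Also $c_n=0$, because $H_n(\mathbb R^n)=0$. Lemma 3.3 applies directly.

If $d\ge1$, Lemma 3.4 gives a nearby ramp whose floor $F$ has $c_i$ handles of each index $i\le d$ and no others. The contractible manifold $M_b$ is obtained from $F$ by handles of index at least $\ell\ge d+1$.

So the reduced integral homology of $F$ vanishes outside degree $d$, and in degree $d$ it is free. By (c), the Euler characteristic of $F$ is $1$. Hence $F$ is acyclic.

For $d=1$, the floor is a thickened tree, and thus a ball. For $d\ge2$, we have $n\ge5$ and $\ell\ge3$. Handles of index at least three do not change the fundamental group, so $\pi_1F=\pi_1M_b=1$. Dually, $F$ is built on $\partial F$ from handles of index at least $n-d\ge3$, so $\partial F$ is simply connected. In both cases Lemma 3.3 applies. ∎

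### 3.4 Other Base Functions

Call a smooth proper $V_b\ge0$ *ascending* if some smooth curve $\gamma:(0,\infty)\to\mathbb R^n$ satisfies $V_b(\gamma(s))=s$.

**Theorem 3.5.** *Let $V_b$ be ascending. If $d\ge1$, then $\mathcal H_p\subset\mathcal H_p(V_b)$. Moreover, $\mathcal H_p(V_b)$ contains every nonnegative function in $W^{1,p}_{\rm loc}$ if and only if $n\ge4$ and $p\le\lfloor n/2\rfloor$.*

*Proof.* Let $d\ge1$. Write $x=(x_1,y)$, and take $\zeta$ from (S2) with $k=n-1$. Let $Y(x)$ be the positive multiple of $y$ with
$$\|Y\|^2=\varepsilon\|y\|^2+\|x\|^2\big(1-\zeta(\|y\|)\big).$$
For each $x_1$, the map $y\mapsto Y$ is a diffeomorphism of $\mathbb R^{n-1}$. The function $g=\varepsilon e^{x_1}+\|Y\|^2$ tends to $\|x\|^2$ in $W^{1,p}_{\rm loc}$, and $(g,Y)$ is an orientation-preserving embedding into $(0,\infty)\times\mathbb R^{n-1}$.

For a compact interval $I\subset(0,\infty)$, a tube around $\gamma(I)$ gives an orientation-preserving embedding $\iota:I\times\mathbb R^{n-1}\to\mathbb R^n$ with $V_b(\iota(s,y))=s$. On any given ball, $g=V_b\circ\iota\circ(g,Y)$ for a suitable $I$. By (T1), $\|x\|^2\in\mathcal H_p(V_b)$, and (2) gives the inclusion. Theorem 3.1 then gives density when $\ell\le d$.

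If $\ell>d$, fix a regular value $t>0$ of $V_b$ and put $k=\ell-1$. Choose a smooth proper $V\ge0$ whose regular sublevel set $\{V\le t\}$ consists of more than $\tilde\beta_k(\{V_b\le t\})$ disjoint thickened $k$-spheres. By Lemma 3.2, $V\notin\mathcal H_p(V_b)$. ∎

**Note:** For $d\ge1$, requiring $\phi(0)=0$ does not change $\mathcal H_p$. Rotate so that $\phi(0)=(s,0)$, and compose with the diffeomorphism $(\sqrt\varepsilon(x_1-s),Y)$.

## 4 LIMITS OF DIFFEOMORPHISMS

We now consider all components of $\phi$ at once. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $\mathcal C$ be the closure of $\{\phi|_\Omega:\phi\in\mathcal D\}$ in $W^{1,p}(\Omega;\mathbb R^n)$.

**Theorem 4.1.** *Let $1\le p<\lfloor n/2\rfloor$. A map $u\in W^{1,p}(\Omega;\mathbb R^n)$ lies in $\mathcal C$ if and only if*

1. *$\det Du\ge0$ almost everywhere, and*
2. *$u$ is injective on $\{\det Du>0\}$ after removal of a null set.*

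*Moreover, every $u\in W^{1,p}(\Omega;\mathbb R^n)$ is the $L^p$ limit of a sequence in $\mathcal D$ that is bounded in $W^{1,p}(\Omega;\mathbb R^n)$.*

Set $j=\lfloor n/2\rfloor-1$, so that
$$p<j+1,\qquad 2j+2\le n .$$
The first inequality lets us collapse a region onto a $j$-dimensional skeleton at bounded cost. The second lets us move that skeleton without self-intersections. Constants $C$ depend only on $n$ and $p$.

### 4.1 Collapsing onto a Skeleton

**Lemma 4.2.** *Let $u\in\mathcal C$. Then $\psi\circ u\in\mathcal C$ if $\psi\in\mathcal D$ has bounded derivative. The same holds if $\psi$ is Lipschitz and piecewise affine on a locally finite triangulation, and its mollifications lie in $\mathcal D$.*

*Proof.* In the first case, composition with $\psi$ is continuous on $W^{1,p}$. In the second, the mollifications $\psi_\delta$ therefore satisfy $\psi_\delta\circ u\in\mathcal C$.

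For almost every $x$ with $u(x)$ in a given open simplex $\sigma$, the range of $Du(x)$ is tangent to $\sigma$. In those directions, $D\psi_\delta(u(x))$ equals $D(\psi|_\sigma)$ for small $\delta$. Dominated convergence gives $\psi_\delta\circ u\to\psi\circ u$ in $W^{1,p}$. ∎

Retractions onto skeleta are standard for Sobolev maps between manifolds (White, 1988; Bethuel, 1991). Here we need them to be limits of diffeomorphisms.

**Lemma 4.3.** *Let $A$ be compact and $U\supset A$ open. For every sufficiently fine cubical grid, with $j$-skeleton $P$, there is a map $r$ with $r|_\Omega\in\mathcal C$ that fixes $A$ and takes values in $U\cup P$. It maps each grid cube $Q$ into itself and satisfies $\int_Q\|Dr\|^p\le C|Q|$.*

*Proof.* Rescale, and write $x=2\alpha+\xi$ with $\alpha\in\mathbb Z^n$ and $\xi\in[-1,1]^n$. Distances in this proof use the maximum norm.

The dual grid has vertices $2\mathbb Z^n$. The distance $\mu(x)$ to its $(n-j-1)$-skeleton is the $(j+1)$-st smallest of the numbers $|\xi_i|$. Let $L$ be the union of the closed dual $(n-j-1)$-faces at distance at least $1$ from $A$. Define
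$$\lambda=\min\{1,\operatorname{dist}(\cdot,L)\},\qquad r(x)=2\alpha+\operatorname{clip}\big(\xi/\lambda(x)\big),$$
where clip truncates each coordinate to $[-1,1]$.

On $A$ we have $\lambda=1$, so $r$ is the identity. At distance at least $4$ from $A$ we have $\lambda=\mu$, so $r(x)\in P$. All other points are mapped into $U$ if the grid is fine. Finally, $\|Dr\|\le C/\mu$, and $\mu^{-p}$ is locally integrable because $p<j+1$.

To prove $r\in\mathcal C$, choose a smooth, odd, $2$-periodic function $\omega$ with $\omega'\le1$, $\omega\ge0$ on $[0,1]$, and $\omega(s)=s$ for $|s|\le1-\eta$. Let $\Phi_t$ be the flow of $X=(\omega(x_1),\dots,\omega(x_n))$. For $t\ge0$, it preserves $L$ and is $e^t$-Lipschitz. Hence $X\lambda\le\lambda$ almost everywhere, and
$$T=\log\frac{1+\varepsilon}{\lambda+\varepsilon}\ge0\qquad\text{satisfies}\qquad XT\ge-\frac1{1+\varepsilon}.$$

A fine mollification $T_\delta$ still satisfies $XT_\delta>-1$. The map $x\mapsto\Phi_{T_\delta(x)}(x)$ has Jacobian determinant $(1+XT_\delta)\det D\Phi_{T_\delta}>0$ and moves points a bounded distance. It therefore lies in $\mathcal D$.

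Now compose with $\kappa(x)=2\alpha+\operatorname{clip}(\xi/(1-\eta))$. This preserves $\mathcal C$, by Lemma 4.2 applied to $(1-s)\kappa+s\,\mathrm{id}$ with $s\to0$. The composition equals
$$2\alpha+\operatorname{clip}\big(e^{T_\delta}\xi/(1-\eta)\big).$$
Let $\delta$, $\eta$ and $\varepsilon$ tend to zero, in that order. Continuity of truncation gives $W^{1,p}$ convergence in the first two limits, and away from $L$ in the last. Near $L$, the derivatives in the last limit are dominated by $C/\mu$. Thus $r\in\mathcal C$. ∎

### 4.2 Moving the Skeleton

The next proof uses the classical general-position argument for unknotting polyhedra.

**Lemma 4.4.** *Let $B\subset\mathbb R^n$ be a finite disjoint union of $n$-balls, and let $P$ be a compact polyhedron of dimension at most $j$. Let $w$ be smooth near $B\cup P$ and equal to the identity near $B$, with $w(P\setminus B)\cap B=\emptyset$. If $r\in\mathcal C$ takes values in $B\cup P$, then $w\circ r\in\mathcal C$.*

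*Proof.* Triangulate $P$ finely. Let $P_0$ consist of the simplices meeting $B$, together with their faces, and let $P_1$ consist of the simplices disjoint from $B$. We may assume $w=\mathrm{id}$ on $P_0$.

The space $\mathbb R^n\setminus B$ is $(n-2)$-connected. So the inclusion of $P_1$ is homotopic to $w|_{P_1}$ in this space, relative to $P_0\cap P_1$. Interpolate the homotopy on a fine subdivision with uniformly nondegenerate simplices.

This gives a path of simplexwise affine maps $e_t$ that fix $P_0$ and keep $P_1$ off $B$. The map $e_0$ is the inclusion, and $e_1$ is arbitrarily $C^1$-close to $w$ on each simplex. Extend all these maps by the identity on $B$.

*The path can be made injective.* Call a vertex free if it is not in $P_0$. If $e_t(x)=e_t(y)$ for distinct $x,y\in P$, subtracting barycentric coordinates gives an affine relation among the images of at most $2j+2\le n$ vertices. Some free vertex has a nonzero coefficient, since otherwise the relation would say $x=y$.

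That vertex is therefore mapped into the affine hull of at most $n-1$ others. This is a semialgebraic condition of codimension at least two on the positions of the free vertices, so a small perturbation of the path avoids it. Injectivity is an open condition, so the perturbed starting point can be joined to the inclusion through injective maps.

*Membership in $\mathcal C$ propagates along the path.* Fix a map $e$ on the path. Triangulate $\mathbb R^n$ so that each $e(\sigma)$ is a subcomplex and no simplex meets both $B$ and $e(P_1)$.

For a nearby map $e'$, let $\psi$ be the piecewise affine map that equals $e'\circ e^{-1}$ at the vertices in $e(P)$ and fixes all other vertices. Then $\psi$ fixes $B$, and $e'=\psi\circ e$. If $e'$ is close enough to $e$, then $\operatorname{Lip}(\psi-\mathrm{id})\le1/3$, so Lemma 4.2 applies to both $\psi$ and $\psi^{-1}$.

Hence the property $e_t\circ r\in\mathcal C$ is locally constant in $t$. It holds at $t=0$, and therefore at $t=1$. Finally, $e_1\circ r\to w\circ r$ in $W^{1,p}$ as $e_1\to w$, because $Dr$ is almost everywhere tangent to the simplex in which $r$ lies, wherever $r\in P$. ∎

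**Proposition 4.5.** *Let $v:\mathbb R^n\to\mathbb R^n$ be smooth. Suppose $v$ is injective with $\det Dv>0$ on an open set $N\subset\Omega$, which may be empty. For every $\varepsilon>0$, there is $u\in\mathcal C$ with $\|u-v\|_{L^\infty(\Omega)}\le\varepsilon$ and*
$$\int_\Omega\|Du-Dv\|^p\le C\int_{\Omega\setminus N}\|Dv\|^p+\varepsilon .$$

*Proof.* By Vitali's theorem, choose finitely many disjoint closed round balls $G_i\subset v(N)$, of radii $\rho_i<\varepsilon/4$, whose preimages in $N$ nearly exhaust $N$. Take slightly smaller concentric balls $G_i''\Subset G_i'\Subset G_i$. Let $A\subset B\subset B^+$ be the respective unions of their preimages in $N$.

Take $r$ from Lemma 4.3 with $U=\operatorname{int}B$, and restrict $P$ to the cubes meeting $\overline\Omega$. Since $Dv$ is continuous and $\partial\Omega\cup\partial A$ is null, for a fine grid we have
$$\int_{\Omega\setminus A}\|D(v\circ r)\|^p\le C\int_{\Omega\setminus A}\|Dv\|^p+o(1).\tag{3}$$

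The image of the skeleton may still enter the balls $G_i'$ from outside $N$. We remove it by the averaged projection of Hardt et al. (1988). Given points $a_i$ in the concentric quarter-balls of the $G_i$, there is a smooth map
$$\pi:\mathbb R^n\setminus\{a_i\}\to\mathbb R^n\setminus\textstyle\bigcup_iG_i'$$
that is the identity outside the $G_i$ and satisfies $\|D\pi(y)\|\le C\rho_i/\|y-a_i\|$ in $G_i$. To construct it, move $a_i$ to the center by a uniformly bi-Lipschitz diffeomorphism supported in $G_i$, and then push radially beyond $\partial G_i'$.

Since $p<n$, the average of $\rho_i^p\|y-a_i\|^{-p}$ over $a_i$ is at most $C$, uniformly in $y$. We can therefore choose each $a_i$ outside the null set $v(P)$ so that inserting these weights increases the left side of (3) by at most a constant factor.

Define $w=v$ on $N$ and $w=\pi\circ v$ outside $B^+$. The definitions agree on their overlap. The map $w$ is smooth near $B\cup P$, and $w(P\setminus B)\cap w(B)=\emptyset$.

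By (T1), some compactly supported $\theta\in\mathcal D$ agrees with $v$ on $B^+$. Apply Lemma 4.4 to $\theta^{-1}\circ w$, and then Lemma 4.2 to $\theta$. This gives $u=w\circ r\in\mathcal C$.

On $A$ we have $u=v$, and the weighted form of (3) bounds the energy elsewhere. The uniform estimate holds because $r$ and $\pi$ move points only within small cubes and balls. ∎

### 4.3 Proof of Theorem 4.1

**Necessity.** Let $\phi_\nu\to u$, and pass to a subsequence along which values and derivatives converge almost everywhere. Then $\det Du\ge0$. For continuous, compactly supported $\chi\ge0$, Fatou's lemma gives
$$\int_\Omega\chi(u)\det Du\le\liminf_\nu\int_\Omega\chi(\phi_\nu)\det D\phi_\nu\le\int_{\mathbb R^n}\chi .$$
By the area formula, the restriction of $u$ to a set of full measure has multiplicity at most one at almost every value. The exceptional values have a null preimage in $\{\det Du>0\}$. This proves condition 2.

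**Sufficiency.** There is a $C^1$ map $v$ with $\|u-v\|_{W^{1,p}}<\varepsilon$ such that $(v,Dv)=(u,Du)$ outside a set of measure less than $\varepsilon$ (Evans and Gariepy, 1992, §6.6). Choose compact subsets of $\Omega$,
$$E_+\subset\{\det Dv>0\},\qquad E_0\subset\{\det Dv=0\},$$
with $v$ injective on $E_+$ and $|\Omega\setminus(E_+\cup E_0)|<2\varepsilon$. The set $v(E_0)$ is null. After shrinking $E_+$ slightly, the two images are disjoint.

We make three arbitrarily $C^1$-small changes near $E_0$.

1. Take the cubes $Q$ of a fine grid that meet $E_0$. On a concentric subcube of almost full volume, replace $v$ by its first-order Taylor polynomial $\Lambda_Q$ at a point of $Q\cap E_0$, using a cutoff in the margin. Each $\Lambda_Q(\mathbb R^n)$ is a proper affine subspace.
2. Add small generic constants so that none of these subspaces contains another. Each set $\Lambda_Q^{-1}(\Lambda_{Q'}(\mathbb R^n))$ with $Q'\ne Q$ is then null. Deleting thin neighborhoods of these sets from the subcubes leaves compact sets with pairwise disjoint images.
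3. Perturb each linear part to have positive determinant, keeping these images disjoint from one another and from $v(E_+)$.

Now $v$ is injective with positive Jacobian on a compact set $E$ with $|\Omega\setminus E|<3\varepsilon$. It is therefore an embedding on a neighborhood of $E$. After a fine mollification, it remains an embedding on a smaller neighborhood $N$.

Since $v$ is close to $u$ in $W^{1,p}$, absolute continuity gives $\int_{\Omega\setminus N}\|Dv\|^p\to0$ as $\varepsilon\to0$. Proposition 4.5 yields $u\in\mathcal C$.

For the last assertion, apply Proposition 4.5 with $N=\emptyset$ to smooth approximations of $u$. ∎

**Note:** The characterization fails if $n\le3$ or $p>\lfloor n/2\rfloor$. Take linked spheres in $\Omega$ of dimensions $\ell-1$ and $d$, and a smooth $V$ equal to $-1$ near one and $1$ near the other. The map $(V,0,\dots,0)$ satisfies both conditions. It is not in $\mathcal C$, by the proof of Lemma 3.2, because each set $\{\phi_1\le0\}$ is contractible.

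Uniform convergence cannot be added to Theorem 4.1 in general, even for homeomorphisms. Campbell et al. (2022) construct one whose Jacobian sign is almost everywhere opposite to its topological orientation.

## 5 EVALUATION

### 5.1 Attractor Landscapes

We apply the theorems to standard base functions for the three attractor types considered by Tesfazgi et al. (2025). All three are ascending.

**Single Equilibrium.** Let $n\ge4$ and $p\le\lfloor n/2\rfloor$. For bounded measurable $f$ and $m$, Theorem 3.1 gives
$$\inf_{\phi\in\mathcal D}R(\|\phi\|^2)=\inf_{V\ge0\text{ smooth}}R(V).$$
By Theorem 3.5, every ascending base function has this same infimum. For example, take $f=-\nabla U$ and $m=\|f\|^2$ with any smooth $U\ge0$. The single-equilibrium class then attains arbitrarily small risk, however many attractors the system has.

**Two Attractor System.** The function $V_b=(x_1^2-1)^2+x_2^2+\dots+x_n^2$ is a landscape with indices $0,0,1$. For $d\ge1$, Theorems 3.1 and 3.5 together with (2) give $\mathcal H_p(V_b)=\mathcal H_p$. For $d=0$, Lemma 3.2 excludes $V_b$ from $\mathcal H_p$. The two closures thus coincide exactly when $n\ge3$ and $p\le n-1$.

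**Limit Cycle System.** Let $V_b=(x_1^2+x_2^2-1)^2+x_3^2+\dots+x_n^2$. Adding $\varepsilon x_1$ and a small constant gives a landscape with indices $0,1,2$. Hence $\mathcal H_p(V_b)=\mathcal H_p$ for $d\ge2$. For $d\le1$, Lemma 3.2 detects the loop in the low sublevel sets. The closures coincide exactly when $n\ge4$ and $p\le n-2$.

In the plane, where the experiments of Tesfazgi et al. take place, $d=0$ for every $p$. The loss of topology described here cannot occur there.

### 5.2 Finite Networks

The closures are unchanged if $\mathcal D$ is replaced by the deep diffeomorphic RBF networks of Tesfazgi et al. (2025), with identity covariance and unrestricted size.

On a ball, any $\phi\in\mathcal D$ is the time-one map of a smooth time-dependent field. Translates of a Gaussian span a $C^1$-dense subspace on compact sets. We can therefore approximate this field by one that is piecewise constant in time and is a finite Gaussian sum on each piece. Its Euler scheme converges in $C^1$, and for a small step size each Euler step satisfies the network's weight bound.

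## 6 CONCLUSION

For the quadratic base function, a landscape is a Sobolev limit of candidates exactly when its regular sublevel sets have no reduced real homology in degrees $d,\dots,\ell-1$. When that range is empty, the topological prior imposes no restriction on the closure. For $p<\lfloor n/2\rfloor$, limits of diffeomorphisms themselves are constrained only by the sign of the Jacobian and by non-overlap of volume.

These results do not affect certificates that are verified pointwise, and they give no bounds on network size. We have not classified the non-Morse elements of $\mathcal H_p$ above the threshold. We also leave open the endpoint $p=\lfloor n/2\rfloor$, $n\ge4$, of Theorem 4.1, although Theorem 3.1 settles it for scalar functions.
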